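\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sums of random polynomials: a short proof]{A short proof of the O'Rourke--Reddy theorem on sums of random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a fixed number of monic random polynomials of degree $n$, each having iid roots drawn from a compactly supported measure in the plane. For independent polynomials, and under further conditions on the measures, O'Rourke and Reddy showed that the empirical distribution of the zeros of the sum converges in probability to the measure whose logarithmic potential is the maximum of the individual potentials. We give a short proof based on the arithmetic--geometric mean inequality, the law of large numbers and the central limit theorem. The proof needs none of the further conditions. It also allows the polynomials to depend on one another, provided the vectors formed by their $i$th roots are iid in $i$.
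\end{abstract}

\maketitle

\section{Introduction}

Locating the zeros of a sum of polynomials from the roots of the summands is a classical problem; see \cite{M,Walsh}. The modulus of the sum is easy to bound from above, so the difficulty lies in the following question.

\begin{question}
When is a sum of polynomials of large degree about as large as its largest term?
\end{question}

We consider polynomials with independent and identically distributed (iid) roots, a model studied in \cite{Kab,PR} in connection with critical points. O'Rourke and Reddy \cite{OR} answered the question for this model and deduced the limiting distribution of the zeros of the sum. Kraus, Michelen and O'Rourke \cite{KMO} later found a different proof of a more general result. This note gives a shorter and more elementary proof of the theorem in \cite{OR}.

\subsection{Main result}

We write $\lambda$ for planar Lebesgue measure, $C_c^\infty(\C)$ for the smooth compactly supported functions on $\C$, and $\mathcal P(\C)$ for the compactly supported probability measures on $\C$. A measure $\mu\in\mathcal P(\C)$ has \emph{logarithmic potential}
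\[ U_\mu(z):=\int_\C\log|z-w|\,d\mu(w)\in[-\infty,\infty). \]

\begin{theorem}\label{thm:main}
Fix $m\ge2$ and $\mu_1,\dots,\mu_m\in\mathcal P(\C)$, and put $U:=\max_k U_{\mu_k}$. Let $(X_{i,1},\dots,X_{i,m})$, $i\ge1$, be iid random vectors in $\C^m$ whose $k$th coordinate has law $\mu_k$. Set
\[ p_{n,k}(z):=\prod_{i=1}^n(z-X_{i,k}),\qquad s_n:=\sum_{k=1}^m p_{n,k}, \]
and list the zeros of $s_n$, with multiplicity, as $z_1^{(n)},\dots,z_n^{(n)}$. There is exactly one probability measure $\rho$ on $\C$ such that
\begin{equation}\label{eq:rho}
\int_\C\varphi\,d\rho=\frac1{2\pi}\int_\C U\,\Delta\varphi\,d\lambda\qquad\text{for all }\varphi\in C_c^\infty(\C).
\end{equation}
For every $\varphi\in C_c^\infty(\C)$, as $n\to\infty$,
\[ \frac1n\sum_{i=1}^n\varphi(z_i^{(n)})\longrightarrow\int_\C\varphi\,d\rho \]
in mean, and hence in probability.
\end{theorem}

\begin{remark}
Taking all the $X_{i,k}$ independent gives Theorems 1.3 and 1.10 of \cite{OR}. Those theorems also assume that $\mu_1,\dots,\mu_{m-1}$ are not supported on certain circles, or else that the potentials are quantitatively separated. Neither assumption is needed here. For independent polynomials, both had already been removed in \cite[Theorem 1.4]{KMO}, provided no $\mu_k$ is a point mass.
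\end{remark}

The following example involves dependent polynomials, which the theorems of \cite{KMO,OR} do not cover.

\begin{example}
Let $m=2$ and $X_{i,2}=\overline{X_{i,1}}$. Then $s_n/2$ is obtained from $p_{n,1}$ by replacing each coefficient with its real part, and $U(z)=\max\{U_{\mu_1}(z),U_{\mu_1}(\bar z)\}$. If $\mu_1\in\mathcal P(\C)$ is invariant under conjugation, then $U=U_{\mu_1}$ and $\rho=\mu_1$. In that case, discarding the imaginary parts of the coefficients leaves the limiting distribution of the zeros unchanged.
\end{example}

\subsection{Comparison to earlier proofs}

Both earlier proofs study $u_n:=\frac1n\log|s_n|$, and so does ours.

In \cite{OR}, the local $L^2$ norm of $u_n$ is estimated zero by zero, after the zeros have been confined to a large disk by a theorem of Walsh. The resulting bound grows with $n$. A Monte Carlo sampling argument compensates for the growth, but it requires a rate of decay for the probability that two summands are comparable in size. That rate is obtained from the Kolmogorov--Rogozin inequality or from a concentration estimate, and it is the source of the assumptions on the measures.

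The proof in \cite{KMO} is the closest to ours and the simplest earlier one we know. Like Kabluchko's proof for critical points \cite{Kab}, it combines pointwise convergence with an integrability estimate. Pointwise convergence is derived from a theorem on concentration functions. A separate section shows that the local $L^2$ norms of $u_n$ are bounded in probability, a further lemma shows that $U$ is locally square integrable, and a lemma of Tao and Vu \cite[Lemma 3.1]{TV} joins these facts. That paper also treats unequal degrees and heavy tails, which we do not.

We keep the two-step outline and shorten both steps. The main saving comes from using the zeros of $s_n$ only to bound $|s_n|$ from \emph{below}. Distant zeros can only help such a bound, so nothing about their location is needed. One application of the arithmetic--geometric mean inequality then gives an exponential moment bound that is uniform in $n$ and uses no randomness of the roots (Lemma \ref{lem:moment}). This replaces all the $L^2$ estimates, Walsh's theorem and the sampling argument. Since no rate is required, the law of large numbers and the central limit theorem suffice for the pointwise step.

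Several ingredients are borrowed. Ruling out cancellation by separating the moduli of the summands in pairs is the idea of \cite[Lemma 2.8]{OR}. The observation that circles cause trouble only at a null set of points is in \cite[Lemma 3.4]{KMO}. Lemma \ref{lem:moment} is an elementary form of the classical principle, associated with Cartan and P\'olya, that a monic polynomial is small only on a small set. Zhu \cite[Lemma 2.1]{Zhu} bounds ratios of derivatives of a polynomial in a similar way, using Maclaurin's inequality.

\subsection{Notation}

Let $B(R):=\{z\in\C:|z|<R\}$. In Sections \ref{sec:potential} and \ref{sec:main}, $R$ is any radius for which $B(R)$ contains the supports of $\mu_1,\dots,\mu_m$. The random point $Z$ is uniform on $B(R)$ and independent of all the $X_{i,k}$. We continue to write $u_n=\frac1n\log|s_n|$.

\subsection{Overview of the proof and outline of the paper}

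We first prove that the potentials converge.

\begin{theorem}\label{thm:potential}
In the setting of Theorem \ref{thm:main}, $U(Z)$ is integrable and
\[ \E|u_n(Z)-U(Z)|\longrightarrow0. \]
\end{theorem}

Section \ref{sec:potential} establishes this, and Section \ref{sec:main} obtains Theorem \ref{thm:main} by taking Laplacians. Appendix \ref{sec:unbounded}, which is not needed for either theorem, relaxes compact support to a finite logarithmic moment.

\section{Proof of Theorem \ref{thm:potential}}\label{sec:potential}

\subsection{Preliminary results}

Comparing areas gives $\Prob(|Z-a|<1/t)\le(Rt)^{-2}$ for $t>0$. Hence
\begin{equation}\label{eq:inverse}
\E\frac1{|Z-a|}\le\int_0^\infty\min\{1,(Rt)^{-2}\}\,dt=\frac2R\qquad\text{for every }a\in\C.
\end{equation}

\begin{lemma}\label{lem:moment}
For every $n\ge1$, we have $\E e^{|u_n(Z)|}\le 2/R+2mR$.
\end{lemma}

\begin{proof}
The leading coefficient of $s_n$ is $m\ge1$, so the arithmetic--geometric mean inequality gives
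\begin{equation}\label{eq:amgm}
e^{-u_n(Z)}\le\prod_{i=1}^n|Z-z_i^{(n)}|^{-1/n}\le\frac1n\sum_{i=1}^n\frac1{|Z-z_i^{(n)}|}.
\end{equation}
Since $Z$ is independent of $s_n$, \eqref{eq:inverse} shows that $\E e^{-u_n(Z)}\le2/R$. In the other direction, $|s_n(Z)|\le m(2R)^n$ almost surely by the triangle inequality, so $e^{u_n(Z)}\le2mR$. Add the two bounds.
\end{proof}

\subsection{A reduction}

With Lemma \ref{lem:moment} available, it is enough to work at one point at a time.

\begin{lemma}\label{lem:pointwise}
For $\lambda$-almost every $z\in B(R)$, the value $U(z)$ is finite and $u_n(z)\to U(z)$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:potential}]
Average $\Prob(|u_n(z)-U(z)|>\eps)$ over $z\in B(R)$. By Lemma \ref{lem:pointwise} and bounded convergence, $u_n(Z)\to U(Z)$ in probability. By Lemma \ref{lem:moment}, the sequence $u_n(Z)$ is uniformly integrable. Now apply Vitali's theorem: a uniformly integrable sequence that converges in probability has an integrable limit and converges to it in mean.
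\end{proof}

\subsection{Proof of Lemma \ref{lem:pointwise}}

Call two indices $k,l$ \emph{equivalent} if $X_{1,k}=X_{1,l}$ almost surely. In that case $p_{n,k}=p_{n,l}$ almost surely. Almost every $z\in B(R)$ has the following two properties:
\begin{enumerate}
\item[(a)] $\E|z-X_{1,k}|^{-1}<\infty$ for every $k$;
\item[(b)] $\Prob(|z-X_{1,k}|\ne|z-X_{1,l}|)>0$ whenever $k,l$ are inequivalent.
\end{enumerate}
Property (a) follows from \eqref{eq:inverse} and Fubini's theorem. For (b), note that the points equidistant from two distinct points form a line, which is $\lambda$-null. By Fubini's theorem, the probability in (b) therefore equals $\Prob(X_{1,k}\ne X_{1,l})$ for almost every $z$.

Fix such a $z$ and put $M_n:=\max_k|p_{n,k}(z)|$. By (a) and the bound $|z-X_{1,k}|\le2R$, each variable $\log|z-X_{1,k}|$ is square integrable. Its mean is $U_{\mu_k}(z)$, so $U(z)$ is finite, and the law of large numbers gives
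\begin{equation}\label{eq:lln}
\frac1n\log M_n=\max_k\frac1n\sum_{i=1}^n\log|z-X_{i,k}|\longrightarrow U(z)\qquad\text{almost surely}.
\end{equation}

For inequivalent $k,l$, consider the random walk
\[ W_n:=\log\left|\frac{p_{n,k}(z)}{p_{n,l}(z)}\right|=\sum_{i=1}^n\log\left|\frac{z-X_{i,k}}{z-X_{i,l}}\right|. \]
Its steps are iid and square integrable, and by (b) they are not almost surely zero. If their mean is nonzero, $W_n/n$ tends almost surely to a nonzero constant. If their mean is zero, $W_n/\sqrt n$ tends in distribution to a nondegenerate Gaussian. In either case,
\begin{equation}\label{eq:escape}
\Prob(|W_n|\le\log m)\longrightarrow0.
\end{equation}

Thus, with probability tending to one, $|W_n|>\log m$ for all inequivalent pairs simultaneously. On this event, choose $k$ with $|p_{n,k}(z)|=M_n$. The terms of $s_n(z)$ with index equivalent to $k$ are all equal, so their sum has modulus at least $M_n$. There are at most $m-1$ other terms, each of modulus less than $M_n/m$. Therefore
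\[ M_n/m\le|s_n(z)|\le mM_n \]
with probability tending to one. Together with \eqref{eq:lln}, this proves the lemma. \qed

\section{Proof of the main result}\label{sec:main}

For $\varphi\in C_c^\infty(\C)$ and $a\in\C$, Green's formula gives
\begin{equation}\label{eq:green}
\frac1{2\pi}\int_\C\log|z-a|\,\Delta\varphi(z)\,d\lambda(z)=\varphi(a),\qquad\int_\C\Delta\varphi\,d\lambda=0.
\end{equation}
Hence $\frac1n\sum_i\varphi(z_i^{(n)})=\frac1{2\pi}\int u_n\Delta\varphi\,d\lambda$. Take $R$ so large that $B(R)$ also contains $\supp\varphi$. By Theorem \ref{thm:potential}, the right side of \eqref{eq:rho}, which we call $L(\varphi)$, is well defined, and
\[ \E\left|\frac1n\sum_{i=1}^n\varphi(z_i^{(n)})-L(\varphi)\right|\le\frac{R^2}2\,\|\Delta\varphi\|_\infty\,\E|u_n(Z)-U(Z)|\longrightarrow0. \]
In particular, $L(\varphi)\ge0$ whenever $\varphi\ge0$. By the Riesz representation theorem, a positive linear functional on $C_c^\infty(\C)$ is integration against a unique Radon measure. This gives $\rho$.

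We find the mass of $\rho$ by the cutoff argument of \cite[Lemma 1.15]{OR}. Choose a radial, radially nonincreasing $\psi\in C_c^\infty(\C)$ that equals $1$ on $B(1)$. By \eqref{eq:green} with $a=0$ and a change of variables,
\begin{equation}\label{eq:mass}
\int_\C\psi(z/r)\,d\rho(z)-1=\frac1{2\pi}\int_\C\bigl(U(rz)-\log|rz|\bigr)\Delta\psi(z)\,d\lambda(z).
\end{equation}
Let $r\to\infty$. The left side tends to $\rho(\C)-1$ by monotone convergence. The right side tends to $0$, because $\Delta\psi$ vanishes on $B(1)$ and, the $\mu_k$ being compactly supported, $U(w)-\log|w|\to0$ as $|w|\to\infty$. So $\rho(\C)=1$, and Theorem \ref{thm:main} is proved. \qed

\appendix

\section{Measures with unbounded support}\label{sec:unbounded}

The same argument recovers the equal-degree case of \cite[Theorem 1.4]{KMO}, again with dependence between the polynomials allowed.

\begin{proposition}
Theorem \ref{thm:main} remains true for probability measures $\mu_1,\dots,\mu_m$ that are not necessarily compactly supported but satisfy $\int\log(1+|w|)\,d\mu_k(w)<\infty$ for every $k$.
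\end{proposition}

\begin{proof}
Let $R>0$ be arbitrary and define $Z$ as before. Compact support was used in three places, which we treat in turn.

\emph{Uniform integrability.} Inequality \eqref{eq:amgm} still gives $\E e^{-u_n(Z)}\le2/R$, so the negative parts of $u_n(Z)$ are uniformly integrable. The positive parts are at most
\[ \log m+\frac1n\sum_{i=1}^n\log\Bigl(1+R+\max_k|X_{i,k}|\Bigr), \]
and averages of iid integrable variables are uniformly integrable.

\emph{Pointwise convergence.} Properties (a) and (b) hold for almost every $z\in B(R)$, as before. By (a) and the moment assumption, $\log|z-X_{1,k}|$ is integrable, so \eqref{eq:lln} holds. The steps of $W_n$ may now have infinite variance, so we prove \eqref{eq:escape} by the standard Fourier method (compare \cite{Esseen}). If the step is constant, it is nonzero by (b), and \eqref{eq:escape} is clear. Otherwise let $x\ne y$ lie in the support of its law, and let $f$ be its characteristic function. Then $|f(t)|=1$ forces $t(x-y)\in2\pi\mathbb Z$, so $|f|<1$ almost everywhere. By dominated convergence,
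\[ \E e^{-W_n^2/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}f(t)^ne^{-t^2/2}\,dt\longrightarrow0, \]
and Markov's inequality gives \eqref{eq:escape}.

\emph{Total mass.} For $a\in\C$, the triangle inequality gives
\[ \bigl|\log|Z-a|-\log|Z|\bigr|\le\log\Bigl(1+\frac{|a|}{|Z|}\Bigr)+\log\Bigl(1+\frac{|a|}{|Z-a|}\Bigr). \]
By Jensen's inequality and \eqref{eq:inverse}, the right side has mean at most $2\log(1+2|a|/R)$. Taking $a=w/r$ and integrating in $w$, we obtain
\[ \E\bigl|U(rZ)-\log|rZ|\bigr|\le2\sum_{k=1}^m\int_\C\log\Bigl(1+\frac{2|w|}{rR}\Bigr)d\mu_k(w), \]
which tends to $0$ as $r\to\infty$ by dominated convergence. Choosing $R$ with $\supp\psi\subset B(R)$ shows that the right side of \eqref{eq:mass} still tends to $0$.
\end{proof}

\end{document}
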